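\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bdd}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rp}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A Short Proof of Robust Regulation]{A Short Proof of Robust Regulation for Boundary Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Humaloja and Paunonen proved that an exponentially stabilizing controller with an internal model achieves robust output regulation of a boundary control system with admissible observation. We give a short proof of this theorem in its full generality. It consists of the known steady-state argument and one differential inequality, which replaces the perturbation theory and the regular linear systems used before. A second differential inequality gives a short proof, with an explicit gain bound, that their minimal order controller regulates impedance passive port-Hamiltonian systems. This second result assumes invertible gain blocks and exponential stability of the plant under static output feedback. We show that the stability assumption is necessary, that it holds for Lipschitz Hamiltonian densities, and that it can fail for bounded measurable ones.
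\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

Many partial differential equations, among them the port-Hamiltonian models of strings and beams, are actuated and measured at the boundary. Robust output regulation asks for a feedback that makes the measured output follow a reference signal in spite of disturbances, and that continues to do so when the system is perturbed.

According to the \emph{internal model principle} \cite{FraWon75}, a stabilizing controller has this property if it contains enough copies of the dynamics that generate the signals. The main theorem of Humaloja and Paunonen \cite[Thm.~4]{HumPau} establishes this for boundary control systems with an admissible observation operator. If the controller satisfies the $\G$-conditions and the closed loop is exponentially stable, then for every initial state the regulation error lies in an exponentially weighted $L^2$ space.

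Our main contribution is a short proof of that theorem with no added hypothesis (Theorem~\ref{thm:main}). The input and output spaces may be infinite-dimensional, and the plant need not be stable or passive. We show that along an unforced closed-loop solution the squared error is bounded by a multiple of the squared state plus the time derivative of a bounded quadratic form. Exponential decay then passes from the state to the error in one integration. Only the elementary properties of semigroups and their resolvents are used.

The proof in \cite{HumPau} turns the closed loop into a regular linear system by means of the perturbation theorem \cite[Thm.~5.4.2]{TucWei}. It then solves a Sylvester equation by \cite{Pho91} and applies the characterization of regulation in \cite[Thm.~4.1]{PauPoh14}. The extension in \cite{HumKur} also passes through a regular closed-loop system. The most direct argument we know is that of Paunonen, Le Gorrec and Ram\'irez \cite[Thm.~4.2]{PauLeG}, who subtract a steady state in the original coordinates. They treat passive plants and controllers with finitely many inputs and outputs, and obtain pointwise decay for initial states that satisfy the boundary conditions. Their bound involves a graph norm, so a further argument, such as the perturbation theorem, is needed to reach all initial states. Step~1 of our proof is their steady-state step. The simplification is Step~2, which gives the estimate for all initial states directly. It uses a finite-horizon variant of the classical link between admissibility and Lyapunov equations \cite[Sec.~5.1]{TucWei}.

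We also simplify the proof of the second result of \cite{HumPau}, on a low-gain controller for impedance passive port-Hamiltonian systems (Theorem~\ref{thm:lowgain}). The stability proof in \cite{HumPau} needs the gain-dependent estimates of \cite[App.~B]{HamPoh11}, and so does the Lyapunov proof for a related controller in \cite[Sec.~5]{PauLeG}. Frequency domain arguments are given in \cite{RebWei03,Pau17}. We take the change of variables from \cite{HumPau,PauLeG} and the form of the Lyapunov function from \cite{PauLeG}; see \cite{TerAnd} for the case of integral control. By keeping the measured output as the coupling variable, we can use the plain norm on the controller state and dispense with those estimates.

Unlike the main theorem, this second result needs a correction. Theorem~8 of \cite{HumPau} allows any bounded measurable, uniformly positive Hamiltonian density, and in that generality it is false. We prove it, for invertible gain blocks, under the necessary condition that the static part of the feedback stabilizes the plant exponentially. This covers systems of every order with a Lipschitz density.

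Section~\ref{sec:setting} describes the control system, and Section~\ref{sec:main} contains the whole proof of the main theorem. Sections~\ref{sec:phs} and~\ref{sec:lowgain} treat port-Hamiltonian systems, and Section~\ref{sec:example} gives the counterexample. The Lipschitz case is settled in the Appendix.

All spaces are complex. We write $\bdd(X,Y)$ for the bounded operators from $X$ to $Y$, and $\D(A)$, $\R(A)$, $\N(A)$, $\rho(A)$ for the domain, range, kernel and resolvent set of $A$. Further, $R(\lambda,A)=(\lambda-A)^{-1}$. An operator is called exponentially stable if it generates a $C_0$-semigroup $T$ whose growth bound $\omega_0(T)$ is negative. The letter $c$ stands for constants that do not depend on time or on the initial state.

\section{The plant and the closed loop} \label{sec:setting}

We consider the plant
\[
\dot x(t)=\A x(t),\qquad \B x(t)=u(t)+w(t),\qquad y(t)=\C x(t)
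\]
with control $u$, disturbance $w$ and output $y$.

\begin{definition} \label{def:bcs}
Let $X,U,Y$ be Hilbert spaces, and let $\A,\B,\C$ be linear maps from $\D(\A)\subset X$ to $X,U,Y$, respectively. They form a boundary control and observation system if
\begin{enumerate}
\item $A=\A|_{\N(\B)}$ generates a $C_0$-semigroup $T_A$ on $X$;
\item there is $B\in\bdd(U,X)$ with $\R(B)\subset\D(\A)$, $\A B\in\bdd(U,X)$ and $\B B=I$;
\item $\C$ is bounded on $\D(A)$ for the graph norm.
\end{enumerate}
\end{definition}

The operator $\C$ is \emph{admissible} for $A$ if, for some $\tau>0$,
\begin{equation} \label{eq:adm}
\int_0^\tau\|\C T_A(t)\xi\|^2dt\le c\|\xi\|^2,\qquad \xi\in\D(A).
\end{equation}
For $\lambda\in\rho(A)$ put $L(\lambda)=B+R(\lambda,A)(\A B-\lambda B)$. Then $x=L(\lambda)u$ is the unique solution of $\A x=\lambda x$, $\B x=u$. The transfer function is $P(\lambda)=\C L(\lambda)$, and it is a bounded operator exactly when $\C B$ is.

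The signals $w=Ev$ and $y_{ref}=-Fv$ come from an exosystem $\dot v=Sv$ on $W=\mathbb C^q$. The matrix $S$ has distinct eigenvalues $i\omega_1,\dots,i\omega_q\in i\mathbb R$, with eigenvectors $\phi_1,\dots,\phi_q$. The controller is
\[
\dot z=\G_1z+\G_2e,\qquad u=Kz,\qquad\text{where } e=y-y_{ref}.
\]
Here $Z$ is a Banach space, $\G_1\in\bdd(Z)$, $\G_2\in\bdd(Y,Z)$ and $K\in\bdd(Z,U)$. The closed loop is therefore
\begin{equation} \label{eq:loop}
\dot x=\A x,\qquad \B x=Kz+Ev,\qquad \dot z=\G_1z+\G_2e,\qquad e=\C x+Fv.
\end{equation}
For $v=0$ it reads $\dot\eta=A_e\eta$ for $\eta=(x,z)\in X\times Z$, where
\[
A_e(x,z)=(\A x,\ \G_1z+\G_2\C x),\qquad \D(A_e)=\{(x,z)\in\D(\A)\times Z:\ \B x=Kz\}.
\]
The semigroup generated by $A_e$ is denoted by $T_e$.

A \emph{classical solution} is a continuously differentiable pair $(x,z)$ that satisfies \eqref{eq:loop} for all $t\ge0$. Its initial state $(x_0,z_0,v_0)$ is \emph{compatible}, meaning that $x_0\in\D(\A)$ and $\B x_0=Kz_0+Ev_0$. Compatible states are dense in $X\times Z\times W$ because $\D(A)$ is dense in $X$. For the remaining initial states, the error is defined by continuous extension with values in $L^2_{\rm loc}([0,\infty);Y)$.

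This is the closed loop of \cite{HumPau}, where it is written in the variables $(x-BKz-BEv,z)$ and the extended error is expressed through the $\Lambda$-extension $\C_\Lambda$. The generator used there is similar to $A_e$ under the bounded isomorphism $(x,z)\mapsto(x-BKz,z)$.\footnote{The formulas of \cite{HumPau} contain $\C_\Lambda B$ in place of $\C B$. If the two differ, they describe \eqref{eq:loop} for the output operator $x\mapsto\C(x-B\B x)+\C_\Lambda B\B x$. This operator agrees with $\C$ on $\D(A)$, so Theorem~\ref{thm:main} covers that reading too.}

\section{Robust regulation and the internal model} \label{sec:main}

The nominal data $(\A,\B,\C,E,F)$ and all their perturbations are subject to the following conditions.

\begin{assumption} \label{ass}
The triple $(\A,\B,\C)$ is a boundary control and observation system, $\C$ is admissible for $A$, and $\C B$, $E$, $F$ are bounded.
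\end{assumption}

In \cite{HumPau} each $P(i\omega_k)$ is also assumed to be surjective. We do not need this for Theorem~\ref{thm:main}.

\smallskip
\noindent\textbf{The Robust Output Regulation Problem.} Find $(\G_1,\G_2,K)$ with the following properties.
\begin{enumerate}
\item $A_e$ is exponentially stable.
\item There is $\alpha>0$ such that $e^{\alpha\cdot}e(\cdot)\in L^2(0,\infty;Y)$ for all initial states in $X\times Z\times W$.
\item Property (2) persists, possibly with another $\alpha$, under every perturbation of the data that preserves Assumption~\ref{ass} and property (1).
\end{enumerate}

\begin{definition}[{\cite[Def.~10]{HamPoh10}}]
The controller satisfies the $\G$-conditions if $\N(\G_2)=\{0\}$ and $\R(i\omega_k-\G_1)\cap\R(\G_2)=\{0\}$ for all $k$. Equivalently,
\begin{equation} \label{eq:G}
(i\omega_k-\G_1)z=\G_2y\quad\Longrightarrow\quad y=0,\qquad k=1,\dots,q.
\end{equation}
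\end{definition}

\subsection{The main theorem}

\begin{theorem} \label{thm:main}
Let Assumption~\ref{ass} hold. If the controller satisfies the $\G$-conditions and $A_e$ is exponentially stable, then the controller solves the robust output regulation problem. Moreover, for each $0<\alpha<-\omega_0(T_e)$ and all initial states,
\begin{equation} \label{eq:estimate}
\int_0^\infty e^{2\alpha t}\|e(t)\|^2dt\le c\,\|(x_0,z_0,v_0)\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
The perturbed data in (3) satisfy the same hypotheses as the nominal data, so it suffices to prove \eqref{eq:estimate}.

\emph{Step 1: solutions with zero error.} Since $i\omega_k\in\rho(A_e)$, we may set
\[
(x_k,z_k)=(BE\phi_k,0)+R(i\omega_k,A_e)\bigl((\A-i\omega_k)BE\phi_k,\ \G_2(\C BE+F)\phi_k\bigr).
\]
By the definition of $A_e$,
\[
\A x_k=i\omega_kx_k,\qquad \B x_k=Kz_k+E\phi_k,\qquad (i\omega_k-\G_1)z_k=\G_2(\C x_k+F\phi_k),
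\]
and \eqref{eq:G} gives $\C x_k+F\phi_k=0$. Hence, if $v_0=\sum_ka_k\phi_k$, then $\eta_*(t)=\sum_ka_ke^{i\omega_kt}(x_k,z_k)$ solves \eqref{eq:loop} with zero error.

For a compatible initial state we have $\eta_0:=(x_0,z_0)-\eta_*(0)\in\D(A_e)$. The classical solution is then $\eta_*(t)+T_e(t)\eta_0$, and its error is that of the unforced solution $T_e(t)\eta_0$.

\emph{Step 2: the error of an unforced solution.} By \eqref{eq:adm}, the formula
\[
\ip{Q\xi}{\xi}=\int_0^\tau\Bigl(1-\frac t\tau\Bigr)\|\C T_A(t)\xi\|^2dt,\qquad \xi\in\D(A),
\]
defines a bounded operator $Q\ge0$ on $X$. Replacing $\xi$ by $T_A(s)\xi$ turns the integral into $\int_s^{s+\tau}(1-\frac{t-s}\tau)\|\C T_A(t)\xi\|^2dt$. The integrand is continuous, and differentiation at $s=0$ gives
\begin{equation} \label{eq:Q}
2\rp\ip{A\xi}{Q\xi}=-\|\C\xi\|^2+\frac1\tau\int_0^\tau\|\C T_A(t)\xi\|^2dt\le-\|\C\xi\|^2+c\|\xi\|^2 .
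\end{equation}

Now write $\eta(t)=T_e(t)\eta_0=(x(t),z(t))$, so that $e=\C x$. The function $\xi=x-BKz$ takes values in $\D(A)$ and satisfies
\[
\dot\xi=A\xi+(\A BK-BK\G_1)z-BK\G_2e,\qquad \C\xi=e-\C BKz .
\]
Thus $\|\dot\xi-A\xi\|\le c(\|\eta\|+\|e\|)$ and $\|\C\xi\|^2\ge\frac12\|e\|^2-c\|\eta\|^2$. Since also $\|\xi\|\le c\|\eta\|$, \eqref{eq:Q} and Young's inequality yield
\[
\frac d{dt}\ip{Q\xi}{\xi}+2\alpha\ip{Q\xi}{\xi}
\le-\tfrac12\|e\|^2+c\|\eta\|\|e\|+c\|\eta\|^2
\le-\tfrac14\|e\|^2+c\|\eta\|^2 .
\]
Multiply by $e^{2\alpha t}$ and integrate. Because $Q\ge0$ and $\alpha<-\omega_0(T_e)$, we obtain
\[
\frac14\int_0^\infty e^{2\alpha t}\|e(t)\|^2dt\le\ip{Q\xi(0)}{\xi(0)}+c\int_0^\infty e^{2\alpha t}\|T_e(t)\eta_0\|^2dt\le c\|\eta_0\|^2 .
\]
As $\|\eta_0\|\le c\|(x_0,z_0,v_0)\|$, this is \eqref{eq:estimate} for compatible initial states. It extends to all initial states by density.
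\end{proof}

\section{Port-Hamiltonian systems} \label{sec:phs}

The rest of the paper concerns the second result of \cite{HumPau}. It uses three standard theorems on Hilbert spaces \cite[Secs.~II.3 and V.1]{EngNag}.
\begin{itemize}
\item \emph{Lumer--Phillips.} A dissipative operator $A$ for which $I-A$ is onto generates a contraction semigroup.
\item \emph{Datko.} A $C_0$-semigroup $T$ is exponentially stable if $\int_0^\infty\|T(t)x\|^2dt\le c\|x\|^2$ on a dense subspace.
\item \emph{Gearhart--Pr\"uss.} A contraction semigroup is exponentially stable if and only if the resolvent of its generator exists and is bounded on $i\mathbb R$.
\end{itemize}

\begin{definition} \label{def:phs}
Let $P_1,\dots,P_N\in\mathbb C^{n\times n}$ satisfy $P_k^*=(-1)^{k+1}P_k$, with $P_N$ invertible. Let $P_0,\Ha\in L^\infty(a,b;\mathbb C^{n\times n})$, with $P_0+P_0^*\le0$ and $\Ha$ Hermitian and uniformly positive. On $X=L^2(a,b;\mathbb C^n)$ with the inner product $\ip{\cdot}{\Ha\cdot}_{L^2}$, put
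\[
\A x=\sum_{k=0}^NP_k(\Ha x)^{(k)},\qquad \D(\A)=\{x:\ \Ha x\in H^N(a,b;\mathbb C^n)\}.
\]
Let $U=Y=\mathbb C^{nN}$, and let $(\B x,\C x)$ be the image, under an invertible matrix, of the vector of boundary values $(\Ha x)^{(k)}(a)$, $(\Ha x)^{(k)}(b)$, $0\le k<N$. Then $(\A,\B,\C)$ is a port-Hamiltonian system of order $N$. It is impedance passive if $\rp\ip{\A x}{x}\le\rp\ip{\B x}{\C x}$ on $\D(\A)$.
\end{definition}

This is equivalent to the definition in \cite{HumPau}, whose port variables are an invertible linear function of the same boundary values. For $\kappa>0$ let $\B_\kappa=\B+\kappa\C$ and $A_\kappa=\A|_{\N(\B_\kappa)}$. Passivity gives
\begin{equation} \label{eq:diss}
\rp\ip{A_\kappa p}{p}\le-\kappa\|\C p\|^2,\qquad p\in\D(A_\kappa).
\end{equation}

\begin{lemma} \label{lem:damped}
For an impedance passive port-Hamiltonian system and $\kappa>0$, the operator $A_\kappa$ generates a contraction semigroup $T_\kappa$, and
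\begin{equation} \label{eq:L2}
2\kappa\int_0^\infty\|\C T_\kappa(t)p\|^2dt\le\|p\|^2,\qquad p\in\D(A_\kappa).
\end{equation}
The triple $(\A,\B_\kappa,\C)$ satisfies Assumption~\ref{ass}.
\end{lemma}

\begin{proof}
The equation $x-\A x=f$ is a linear ordinary differential equation for $\Ha x$, and its solutions form an affine space of dimension $nN$. The condition $\B_\kappa x=0$ is therefore a square linear system. By \eqref{eq:diss} its homogeneous version has only the zero solution. So $I-A_\kappa$ is onto, and the Lumer--Phillips theorem applies.

By \eqref{eq:diss}, $\C$ is bounded for the graph norm, and integrating \eqref{eq:diss} along $T_\kappa$ gives \eqref{eq:L2}. Finally, the boundary values can be prescribed freely, so $\B_\kappa$ has a right inverse. The required boundedness holds because $U$ is finite-dimensional.
\end{proof}

\section{The low-gain controller} \label{sec:lowgain}

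The control law is now $u=Kz-\kappa e$. As in \cite{HumPau}, we count the term $-\kappa e$ as part of the plant, for nominal and perturbed data alike. The closed loop is then \eqref{eq:loop} with $\B_\kappa$ and $E-\kappa F$ in place of $\B$ and $E$.

Suppose that $A_\kappa$ is exponentially stable, and let $L_\kappa$ and $P_\kappa=\C L_\kappa$ be the functions of Section~\ref{sec:setting} for $(\A,\B_\kappa,\C)$. The controller of \cite{HumPau} has $Z=Y^q$ and
\begin{equation} \label{eq:ctrl}
\begin{gathered}
\G_1=\diag(i\omega_1I,\dots,i\omega_qI),\qquad K=\epsilon K_0=\epsilon[K_0^1,\dots,K_0^q],\\
\G_2=(\G_2^k)_{k=1}^q,\qquad \G_2^k=-(P_\kappa(i\omega_k)K_0^k)^*.
\end{gathered}
\end{equation}
The operator $\Pi=[L_\kappa(i\omega_1)K_0^1,\dots,L_\kappa(i\omega_q)K_0^q]\in\bdd(Z,X)$ satisfies
\begin{equation} \label{eq:Pi}
\A\Pi=\Pi\G_1,\qquad \B_\kappa\Pi=K_0,\qquad \C\Pi=-\G_2^*.
\end{equation}
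Define a bounded coercive operator $Q_\kappa$ by
\[
\ip{Q_\kappa p}{p}=\frac1\kappa\|p\|^2+\int_0^\infty\|T_\kappa(t)p\|^2dt .
\]
Differentiating along $T_\kappa$ and using \eqref{eq:diss}, we find
\begin{equation} \label{eq:Qk}
2\rp\ip{A_\kappa p}{Q_\kappa p}\le-\|p\|^2-2\|\C p\|^2,\qquad p\in\D(A_\kappa).
\end{equation}

\begin{theorem} \label{thm:lowgain}
Let $(\A,\B,\C)$ be an impedance passive port-Hamiltonian system of any order, and let $\kappa>0$.
\begin{enumerate}[a)]
\item Assume that $A_\kappa$ is exponentially stable, which holds in particular if $\Ha$ is Lipschitz continuous. Assume also that each $P_\kappa(i\omega_k)K_0^k$ is invertible. Then the controller \eqref{eq:ctrl} solves the robust output regulation problem for every $\epsilon>0$ with $\theta:=\epsilon\|Q_\kappa\Pi\G_2\|<1$.
\item If $A_\kappa$ is not exponentially stable, then no choice of $Z$ and of bounded $\G_1,\G_2,K$ makes $A_e$ exponentially stable.
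\end{enumerate}
\end{theorem}

\begin{proof}
a) The claim about Lipschitz densities is Lemma~\ref{lem:lip}. The $k$th block of $(i\omega_k-\G_1)z=\G_2y$ reads $\G_2^ky=0$, so \eqref{eq:G} holds. By Lemma~\ref{lem:damped} and Theorem~\ref{thm:main}, it remains to show that $A_e$ is exponentially stable.

For $(x,z)\in\D(A_e)$ write $(\dot x,\dot z)=A_e(x,z)$, $y=\C x$, $p=x-\epsilon\Pi z$ and $\dot p=\dot x-\epsilon\Pi\dot z$. By \eqref{eq:Pi}, we have $p\in\D(A_\kappa)$ and
\[
\dot p=A_\kappa p-\epsilon\Pi\G_2y,\qquad \epsilon\G_2^*z=\C p-y .
\]
Since $\G_1$ is skew-adjoint,
\[
2\epsilon\rp\ip{\dot z}{z}=2\rp\ip{y}{\C p-y}\le\|\C p\|^2-\|y\|^2 .
\]
The form $V=\ip{Q_\kappa p}{p}+\epsilon\|z\|^2$ is the square of an equivalent Hilbert norm on $X\times Z$. By \eqref{eq:Qk}, its derivative in the direction $(\dot x,\dot z)$ satisfies
\begin{equation} \label{eq:V}
\dot V\le-\|p\|^2-\|\C p\|^2+2\theta\|p\|\|y\|-\|y\|^2\le-(1-\theta^2)\|p\|^2-\|\C p\|^2 .
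\end{equation}
So $A_e$ is dissipative in this norm. The count in Lemma~\ref{lem:damped}, with $\dim Z$ more unknowns and equations, shows that $I-A_e$ is onto. Hence $A_e$ generates a semigroup.

Along its classical solutions, \eqref{eq:V} bounds the $L^2(0,\infty)$ norms of $p$ and $\C p$ by $c\|(x_0,z_0)\|$. The same bound follows for $z$, because
\[
\dot z=(\G_1-\epsilon\G_2\G_2^*)z+\G_2\C p
\]
and the matrix in parentheses is Hurwitz. Indeed, a unit eigenvector $z$ with eigenvalue $\lambda$ has $\rp\lambda=-\epsilon\|\G_2^*z\|^2$. If $\G_2^*z=0$, then $z$ is an eigenvector of $\G_1$. It then has a single nonzero block, which contradicts the invertibility of the $\G_2^k$. Datko's theorem now shows that $A_e$ is exponentially stable.

b) Suppose that $A_e$ is exponentially stable, and let $p(t)=T_\kappa(t)p_0$ with $p_0\in\D(A_\kappa)$. Then $\eta=(p,0)$ takes values in $\D(A_e)$ and solves $\dot\eta=A_e\eta-(0,\G_2\C p)$. Variation of constants and \eqref{eq:L2} give $\|p\|_{L^2(0,\infty;X)}\le c\|p_0\|$. By Datko's theorem, $A_\kappa$ is exponentially stable.
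\end{proof}

Under the hypothesis of \cite{HumPau} that the square matrix $P(i\omega_k)$ is surjective, $P_\kappa(i\omega_k)$ is invertible. Indeed, $\A x=i\omega_kx$ and $\C x=0$ then force $\B x=0$, hence $\B_\kappa x=0$. Thus part a) applies to all invertible $K_0^k$. Singular ones must be excluded, since a vector in $\N(K_0^k)$ gives an eigenvector $(0,z)$ of $A_e$ with eigenvalue $i\omega_k$.

\section{A string that cannot be regulated} \label{sec:example}

It is known that rough coefficients can trap waves \cite{CasZua}; see \cite{KueWau} for the stability theory of first-order port-Hamiltonian systems with measurable densities. The following piecewise constant version of the trapping mechanism, together with Theorem~\ref{thm:lowgain}\,b), shows that Lemma~7 and Theorem~8 of \cite{HumPau} need an additional hypothesis.

\begin{proposition}
There is an impedance passive port-Hamiltonian system of order one that satisfies Assumption~\ref{ass}, has $0\in\rho(A)$ and $P(0)$ invertible, and for which no $A_\kappa$, $\kappa>0$, is exponentially stable.
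\end{proposition}

\begin{proof}
On $(0,1)$ take $P_0=0$, $P_1=\bigl[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr]$ and $\Ha=\diag(r,1/r)$, where $r$ has values in $\{\frac12,2\}$. With $g=\Ha x$, put
\[
\B_0x=(g_2(1),g_1(0)),\qquad \C x=(g_1(1),-g_2(0)),\qquad \B=\B_0+\C .
\]
Then $\rp\ip{\A x}{x}=\rp\ip{\B_0x}{\C x}$. So $(\A,\B,\C)$ is impedance passive, and it satisfies Assumption~\ref{ass} by Lemma~\ref{lem:damped} applied to $(\A,\B_0,\C)$. The solutions of $\A x=0$ have constant $g$, and for them $\B x=(g_1+g_2,g_1-g_2)$ and $\C x=(g_1,-g_2)$. Hence $0\in\rho(A)$ and $P(0)$ is invertible.

For $m\ge1$, divide $I_m=(2^{-m},2^{1-m})$ into $4m$ layers of length $h_m=2^{-m}/(4m)$. Let $r$ take the values $(\frac12,2)$ on each of the first $m$ pairs of layers, and $(2,\frac12)$ on each of the last $m$ pairs. With $\beta_m=\pi/(2h_m)$, solve $P_1g'=i\beta_m\Ha^{-1}g$ on $I_m$, that is,
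\[
g_1'=i\beta_mrg_2,\qquad g_2'=i\beta_mg_1/r,
\]
starting from $g=(1,0)$ at the left end. Within a layer $|g_1|^2/r+r|g_2|^2$ is constant, so $|g|$ varies by at most a factor $2$. Crossing a layer maps $(g_1,g_2)$ to $(irg_2,ig_1/r)$. Each of the first $m$ pairs therefore multiplies $(1,0)$ by $-4$, and each of the last $m$ pairs by $-\frac14$. Thus $|g|=4^m$ at the midpoint of $I_m$ and $|g|=1$ at its ends.

Let $\chi$ be the continuous cutoff that vanishes outside $I_m$, is affine on the two outer layers and equals $1$ on the others. Then $x_m=\chi\Ha^{-1}g$ has zero boundary values, so it lies in every $\D(A_\kappa)$. Moreover, $(i\beta_m-A_\kappa)x_m=-\chi'P_1g$, and hence
\[
\frac{\|(i\beta_m-A_\kappa)x_m\|}{\|x_m\|}\le c\,\frac{h_m^{-1/2}}{4^mh_m^{1/2}}=4c\,m\,2^{-m}\to0,
\]
with $c$ independent of $m$. So $A_\kappa$ has no bounded resolvent on $i\mathbb R$.
\end{proof}

\section{Conclusions} \label{sec:conclusions}

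The internal model theorem of \cite{HumPau} follows in full from one resolvent equation per frequency and one differential inequality. A second inequality proves robust regulation for the low-gain controller with invertible gain blocks, provided that the static feedback stabilizes the port-Hamiltonian plant exponentially. This proviso is necessary. It holds for Lipschitz densities, but not for all bounded measurable ones.

\appendix

\section{Stability for Lipschitz densities}

For this step \cite{HumPau} relies on \cite[Thm.~4.3.24]{Aug}. We claim no novelty for the lemma. To keep Theorem~\ref{thm:lowgain} self-contained, we prove it by the frequency domain multiplier method of \cite{AugJac}.

\begin{lemma} \label{lem:lip}
For an impedance passive port-Hamiltonian system with Lipschitz continuous $\Ha$, the operator $A_\kappa$ is exponentially stable for every $\kappa>0$.
\end{lemma}

\begin{proof}
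Suppose not. Spectral points of $A_\kappa$ on $i\mathbb R$ are boundary points of the spectrum, hence approximate eigenvalues. So the Gearhart--Pr\"uss theorem gives sequences $\beta\in\mathbb R$ and $x\in\D(A_\kappa)$, whose index we omit, such that $g=\Ha x$ has $L^2$ norm $1$ and $f=(i\beta-A_\kappa)x\to0$. By \eqref{eq:diss}, $\C x\to0$ and $\B x=-\kappa\C x\to0$. Thus all boundary values of $g,\dots,g^{(N-1)}$ tend to zero. With $M_k=-iP_k$ we have $M_k^*=(-1)^kM_k$ and
\begin{equation} \label{eq:ode}
\sum_{k=1}^NM_kg^{(k)}=\beta\Ha^{-1}g+i(P_0g+f).
\end{equation}
If $\beta$ had a bounded subsequence, Gronwall's inequality would give $g\to0$ along it. Hence $|\beta|\to\infty$.

The interpolation inequality $\|g^{(k)}\|_{L^2}\le c(\|g^{(N)}\|_{L^2}^{k/N}+1)$ and \eqref{eq:ode} give $\|g^{(k)}\|_{L^2}=O(|\beta|^{k/N})$ for $k\le N$. Write $(\cdot,\cdot)$ for the $L^2$ inner product and $\simeq$ for equality up to $o(|\beta|)$. Products of $g^{(k)}$ and $g^{(l)}$ with bounded coefficients and $k+l<N$ are then negligible. So are boundary terms with derivatives of order less than $N$.

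Let $\psi(\zeta)=e^{\mu\zeta}$, with $\mu>0$ to be fixed below, and put $J_k=(M_kg^{(k)},\psi g')$. Integrating by parts $k-1$ times, and then back again in the second term, we get
\begin{align*}
J_k&\simeq(-1)^{k-1}\bigl(M_kg',\ \psi g^{(k)}+(k-1)\mu\psi g^{(k-1)}\bigr)\\
&\simeq-\overline{J_k}+(k-1)\mu\,(M_kg^{(k)},\psi g).
\end{align*}
For $k<N$ the last product is negligible, so the factor $k-1$ may be replaced by $N-1$ for every $k$. Sum over $k$, insert \eqref{eq:ode}, and use $(f,\psi g')\simeq0$ and
\[
2\beta\rp(\Ha^{-1}g,\psi g')\simeq-\beta\bigl((\mu\Ha^{-1}+(\Ha^{-1})')g,\psi g\bigr).
\]
The result is
\[
\beta\bigl((N\mu\Ha^{-1}+(\Ha^{-1})')g,\psi g\bigr)\simeq2\rp(iP_0g,\psi g').
\]
The modulus of the right side is at most $c_0|\beta|(g,\psi g)+o(|\beta|)$, where $c_0$ depends only on the coefficients of $\A$. For $N\ge2$ this holds with $c_0=0$, and for $N=1$ it follows by substituting $g'$ from \eqref{eq:ode}. Fix $\mu$ so large that $N\mu\Ha^{-1}+(\Ha^{-1})'\ge(c_0+1)I$ almost everywhere. Then $(g,\psi g)\to0$, contradicting $\|g\|_{L^2}=1$.
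\end{proof}

\end{document}
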